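# Linear Echo-State Networks at the Edge of Stability: Deterministic Equivalents and Their Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance formulas of Couillet et al. (2016a) for noisy linear echo-state networks rest on a deterministic equivalent that keeps the reservoir at a fixed distance from instability. We let this distance $\delta$ vanish with the training length $T$ and determine how fast it may do so. When the noise power in the state is bounded, the equivalent holds for all network sizes, inputs and test vectors as soon as $T\delta\to\infty$. With no bound on the noise, and uniformly in the ridge parameter, it holds under the same condition outside a subspace of vanishing relative dimension. It can fail whenever $T\delta$ stays bounded. For contractive reservoirs with a fixed noise level per step, validity for all inputs and test vectors has a second exact threshold, $T\delta^2\to\infty$.

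## 1. Introduction

An echo-state network (ESN) drives a fixed recurrent reservoir with an input sequence and trains only a linear readout. Its memory is governed by the connectivity matrix $W$. A normal reservoir of norm $1-\delta$ remembers about $1/\delta$ steps, so long memory calls for a reservoir close to instability.

Couillet et al. (2016a;b) computed the mean-square error (MSE) of linear ESNs with internal noise. Their main result (2016a, Theorem 1) is a deterministic equivalent, in the spirit of Hachem et al. (2007), for the resolvent of the Gram matrix of the states. It assumes $\limsup\|W\|<1$, a bounded signal, and a size $n$ proportional to $T$. The memory therefore stays bounded as $T$ grows, and no rate is stated.

Related works treat independent training sequences (Moakher et al., 2025), independent columns (Fan et al., 2026), independent rows with long memory (Merlevède & Peligrad, 2014), simultaneously diagonalizable linear processes (Liu et al., 2015), and correlation matrices of nonstationary autoregressions (Liu & Wang, 2026). The closest quantitative result we know that covers arbitrary $W$ and arbitrary signals is Theorem 2.8 of Bandeira et al. (2023). It bounds the bias of a Gaussian resolvent by the product of the norm of the entry covariance and the matrix variance. Both factors deteriorate near instability.

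This article finds the range of $\delta$ on which the equivalent holds. Below, $\eta^2$ is the noise variance per step, $\eta^2S_0$ is the noise covariance in the state, and $\gamma$ is the ridge parameter.

| Regime | Couillet et al. | Bound of Bandeira et al. | This article |
|---|---|---|---|
| Bilinear forms, $\eta^2\lVert S_0\rVert\le\gamma$ | $\delta$ fixed | $\delta\gg T^{-1/2}$ | $\delta\gg T^{-1}$ |
| Bilinear forms, $\eta^2\le\gamma$ | $\delta$ fixed | $\delta\gg T^{-1/4}$ | $\delta\gg T^{-1/2}$ |
| Traces, uniformly in $\eta,\gamma$ | not covered | not covered | $\delta\gg T^{-1}$ |

The bound of Bandeira et al. is evaluated at $W=(1-\delta)I_n$, $n=T$. Each condition in the last column is necessary and sufficient for convergence uniformly over all networks with $\|W\|\le1-\delta$ and all inputs.

Our proofs borrow the interpolation between a Gaussian matrix and its free model from Bandeira et al. (2023), in the form given by Wang et al. (2026). They also use a positivity identity familiar from the matrix Dyson equation (Ajanki et al., 2019), and matrix lifts as in Haagerup & Thorbjørnsen (2005). We add two ingredients. A comparison of the noise spectrum at nearby frequencies removes the matrix variance from the error. A self-consistent auxiliary ridge then removes the scale of the noise altogether.

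Section 2 states the equivalents and Section 3 derives the training and testing errors. Section 4 applies the theory to near-critical reservoirs and establishes the thresholds. The remaining proofs are in the Appendix.

## 2. The Random Matrix Framework

The state $x_t\in\mathbb R^n$ obeys
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z,$$
where $(u_t)$ is a bounded deterministic sequence, $\eta>0$, and the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent.

**Assumption 1.** *The spectral radius of $W$ is less than one.*

We take the solution started in the infinite past and set $X=[x_0,\dots,x_{T-1}]$ and $A=T^{-1/2}\mathbb EX$. Theorems 1–3 use no property of the mean. It may be replaced by any real matrix, including the truncated mean of Couillet et al.

For $q\ge0$, let $S_q=\sum_{k\ge0}W^k(W^{k+q})^{\mathsf T}$ and $S_{-q}=S_q^{\mathsf T}$. Let $J^q$ be the $T\times T$ matrix with entries $1_{\{j=i+q\}}$. For $\gamma>0$, put
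$$\delta=\min_{\theta}s_{\min}(e^{i\theta}I_n-W),\qquad \kappa=\frac{\eta^2}{\gamma T},\qquad \nu=\frac{8\eta^2\|S_0\|}{\gamma\,T\delta}.$$
The number $\delta\in(0,1]$ is the distance from $W$ to instability, and is at most one minus the spectral radius. If $\|W\|<1$, then $\delta\ge1-\|W\|$ and $\|S_0\|\le(1-\|W\|^2)^{-1}$.

We gather the resolvents $Q_\gamma=(\frac1TXX^{\mathsf T}+\gamma I_n)^{-1}$ and $\tilde Q_\gamma=(\frac1TX^{\mathsf T}X+\gamma I_T)^{-1}$ in one matrix of size $d=n+T$:
$$G=\begin{pmatrix}I_n&X/\sqrt{\gamma T}\\-X^{\mathsf T}/\sqrt{\gamma T}&I_T\end{pmatrix}^{-1}=\begin{pmatrix}\gamma Q_\gamma&-\sqrt{\gamma/T}\,Q_\gamma X\\ \sqrt{\gamma/T}\,X^{\mathsf T}Q_\gamma&\gamma\tilde Q_\gamma\end{pmatrix}.$$
For a $d\times d$ matrix $Y$ with blocks $Y_{ij}$, write $\operatorname{Re}Y=(Y+Y^*)/2$, and define
$$\Phi(Y)=\kappa\sum_{q}\operatorname{diag}\big(\operatorname{tr}(J^{-q}Y_{22})S_q,\ \operatorname{tr}(S_{-q}Y_{11})J^q\big),\qquad B_0=\begin{pmatrix}I_n&A/\sqrt\gamma\\-A^{\mathsf T}/\sqrt\gamma&I_T\end{pmatrix}.\tag{1}$$
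Let $\bar G$ be the unique solution with $\operatorname{Re}\bar G\succ0$ of
$$\bar G^{-1}=B_0+\Phi(\bar G).$$
This is the system of Couillet et al. Indeed, write $\Phi(\bar G)=\eta^2\operatorname{diag}(\tilde R_\gamma,R_\gamma)$. Block inversion gives their two equivalents,
$$\bar G_{11}=\gamma\bar Q_\gamma=\big(I_n+\eta^2\tilde R_\gamma+\gamma^{-1}A(I_T+\eta^2R_\gamma)^{-1}A^{\mathsf T}\big)^{-1},$$
$$\bar G_{22}=\gamma\bar{\tilde Q}_\gamma=\big(I_T+\eta^2R_\gamma+\gamma^{-1}A^{\mathsf T}(I_n+\eta^2\tilde R_\gamma)^{-1}A\big)^{-1}.$$

**Theorem 1 (Deterministic equivalent).** *Under Assumption 1, for all $n,T,A,\eta,\gamma$,*
$$\|\mathbb EG-\bar G\|\le7\nu .$$
*Moreover, for all deterministic unit vectors $a,b\in\mathbb R^d$ and all $t>0$,*
$$\mathbb P\big(|a^{\mathsf T}(G-\bar G)b|>7\nu+t\sqrt\nu\big)\le2e^{-t^2/2}.$$

Under the assumptions of Couillet et al. one has $\nu=O(1/T)$, so their theorem follows by the Borel–Cantelli lemma. More generally, if the state noise power $\eta^2\|S_0\|$ is $O(\gamma)$, the error is $O((T\delta)^{-1/2})$. The quantity $T\delta$ thus acts as the sample size, and $n$ plays no role.

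Theorem 1 says nothing when the noise is very large relative to $\gamma$. The next result is uniform in both.

**Theorem 2 (Scale-free deterministic equivalent).** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, for all $n,T,A,\eta,\gamma$, there is a deterministic matrix $\Psi\succeq0$ such that*
$$\frac1d\operatorname{tr}\Psi\le \frac{C_0}{(T\delta)^{1/3}}\qquad\text{and}\qquad \mathbb E\,|a^{\mathsf T}(G-\bar G)b|\le a^{\mathsf T}\Psi a+b^{\mathsf T}\Psi b$$
*for all unit vectors $a,b\in\mathbb R^d$. In particular:*

1. *$\frac1d\mathbb E|\operatorname{tr}Y(G-\bar G)|\le2C_0(T\delta)^{-1/3}$ for every real deterministic $Y$ with $\|Y\|\le1$.*
2. *$\mathbb E|a^{\mathsf T}(G-\bar G)b|\le2(T\delta)^{-1/6}$ for all unit vectors $a,b$ in a deterministic subspace of codimension at most $C_0d(T\delta)^{-1/6}$.*

Item 1 follows from a singular value decomposition of $Y$. For item 2, take the span of the eigenvectors of $\Psi$ with eigenvalue at most $(T\delta)^{-1/6}$. The theorem allows $n=T$ with $\gamma$ arbitrarily small, and signals of any rank and amplitude.

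The MSE also involves products of two resolvents. Let $\mathcal L(Y)$ be the unique solution $L$ of the linear equation $L=\bar G\,(Y-\Phi(L))\,\bar G$.

**Theorem 3 (Second deterministic equivalent).** *Under Assumption 1, for every real deterministic $Y$, unit vectors $a,b\in\mathbb R^d$ and $t>0$, with probability at least $1-2e^{-t^2/2}$,*
$$|a^{\mathsf T}(GYG-\mathcal L(Y))b|\le(67\nu+2t\sqrt\nu)\|Y\|.$$

## 3. Asymptotic Performance

### 3.1. Training Performance

For a deterministic target $r\in\mathbb R^T$, the ridge readout is $\omega=\frac1TQ_\gamma Xr$ and the training error is $E=\frac1T\|r-X^{\mathsf T}\omega\|^2$. With $y=(0,\ r/\sqrt T)\in\mathbb R^d$,
$$Gy=\big(-\sqrt\gamma\,\omega,\ (r-X^{\mathsf T}\omega)/\sqrt T\big).\tag{2}$$
Since $G_{22}$ is symmetric, $E=y^{\mathsf T}GY_0Gy$ with $Y_0=\operatorname{diag}(0,I_T)$. Theorem 3 gives the following.

**Proposition 1 (Training MSE).** *With probability at least $1-2e^{-t^2/2}$,*
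$$|E-y^{\mathsf T}\mathcal L(Y_0)y|\le(67\nu+2t\sqrt\nu)\,\|r\|^2/T.$$

### 3.2. Testing Performance

Let $\hat X$ be an independent run of length $\hat T$, with mean $\sqrt{\hat T}\hat A$ and target $\hat r$. Averaged over the test noise, its MSE is
$$\hat E=\big\|\hat r/\sqrt{\hat T}-\hat A^{\mathsf T}\omega\big\|^2+\eta^2\omega^{\mathsf T}S_0\omega .$$
Put $\hat y=(\hat A\hat r/\sqrt{\gamma\hat T},\ 0)$ and $\hat Y=\gamma^{-1}\operatorname{diag}(\hat A\hat A^{\mathsf T}+\eta^2S_0,\ 0)$. By (2) and $G_{21}=-G_{12}^{\mathsf T}$,
$$\hat E=\|\hat r\|^2/\hat T+2\hat y^{\mathsf T}Gy-y^{\mathsf T}G\hat YGy.$$
Theorems 1 and 3 apply to the last two terms.

**Proposition 2 (Testing MSE).** *With probability at least $1-4e^{-t^2/2}$,*
$$\big|\hat E-\|\hat r\|^2/\hat T-2\hat y^{\mathsf T}\bar Gy+y^{\mathsf T}\mathcal L(\hat Y)y\big|\le(67\nu+2t\sqrt\nu)\big(\|\hat y\|\|y\|+\|\hat Y\|\|y\|^2\big).$$

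Suppose that $\gamma$ is fixed and that the targets, the test signal and the state noise have bounded power. Both errors are then asymptotically deterministic whenever $1/\delta=o(T)$.

## 4. Applications

### 4.1. The cycle reservoir

Our first example shows that $T\delta\to\infty$ cannot be weakened, even for normalized traces and in the absence of input.

**Proposition 3 (Memory proportional to $T$).** *Fix $K>0$ and $\gamma=210e^{2K}$. Let $n=T$, $u=0$, $\rho=1-K/T$, $\eta^2=1-\rho^2$ and $W=\rho\Pi$, with $\Pi$ the cyclic shift. Then $T\delta=K$, $\eta^2S_0=I_n$, and*
$$\liminf_{T\to\infty}\ \frac\gamma n\operatorname{tr}(\bar Q_\gamma-\mathbb EQ_\gamma)\ge\frac{e^{-2K}}{2\gamma^3}>0 .$$

### 4.2. A slow neuron beside a delay line

Our second example shows that the error $\sqrt\nu$ of Theorem 1 has the right order jointly in $T,\delta,\eta,\gamma$. No other deterministic approximation does better.

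**Proposition 4 (Optimality of the rate).** *Let $n=T$, $0<\rho\le1-2/T$ and $W=\rho\operatorname{diag}(1,N_0)$, with $N_0$ the nilpotent shift of size $T-1$. If $\nu\le1$, there are $m$ and $u$ such that, for every $c\in\mathbb R$,*
$$\mathbb P\big(|\gamma[Q_\gamma]_{1,1}-c|\ge\sqrt\nu/30\big)\ge1/8.$$

### 4.3. The two thresholds

Let $\delta_T\in(0,1]$ be a sequence. Consider the following suprema over all networks with $\|W\|\le1-\delta_T$, of any size and with any input:

- $e_1(T)$ is the supremum of $\mathbb E|a^{\mathsf T}(G-\bar G)b|$ over unit $a,b$ and $\eta^2\|S_0\|\le\gamma$;
- $e_2(T)$ is the same supremum under the weaker constraint $\eta^2\le\gamma$;
- $e_3(T)$ is the supremum of $\frac1d\mathbb E|\operatorname{tr}Y(G-\bar G)|$ over real $\|Y\|\le1$ and all $\eta,\gamma$.

**Corollary 1 (Exact range of validity).** *As $T\to\infty$,*
$$e_1(T)\to0\iff e_3(T)\to0\iff T\delta_T\to\infty,\qquad\quad e_2(T)\to0\iff T\delta_T^2\to\infty .$$

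*Proof.* For $e_1$ we have $\nu\le8/(T\delta_T)$, and for $e_2$ we have $\nu\le8/(T\delta_T^2)$. Sufficiency therefore follows from Theorems 1 and 2.

If $T\delta_T\le K$ along a subsequence, Proposition 3 bounds $e_1$ and $e_3$ from below along it. If $T\delta_T^2\le K^2$ along a subsequence, where we may assume $K\ge3$, apply Proposition 4 with $\eta^2=\gamma$ and $\rho=1-K/\sqrt T$. Then $\nu=8/(K^2(1+\rho))\in[4/K^2,1]$, so $e_2$ is bounded below. ∎

In the last example $T\delta\to\infty$. The exceptional subspace in Theorem 2 therefore cannot be omitted.

## 5. Concluding Remarks

The equations of Couillet et al. remain accurate far beyond the bounded-memory regime in which they were derived. In the averaged sense they describe every reservoir with $1/\delta=o(T)$, whatever the noise, ridge and signal. When the state noise is bounded, they do so in every direction.

Some questions remain open. Proposition 4 uses a very strong input. For bounded $A$, fixed $\eta$ and $T^{-1}\ll\delta\lesssim T^{-1/2}$, we do not know whether exceptional directions occur. We do not claim that the exponent $1/3$ in Theorem 2 is optimal. Finally, Propositions 1 and 2 require a positive ridge, and all our proofs use Gaussian noise.

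## Appendix: Proofs

We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms.

### A. The Dyson equation and its linearization

In Appendices A and C, $Z$ is any centered real Gaussian $n\times T$ matrix. Set
$$\mathcal Z=\begin{pmatrix}0&Z\\-Z^{\mathsf T}&0\end{pmatrix},\quad \Phi(Y)=\mathbb E\begin{pmatrix}ZY_{22}Z^{\mathsf T}&0\\0&Z^{\mathsf T}Y_{11}Z\end{pmatrix},\quad \Phi^\times(Y)=\mathbb E\begin{pmatrix}0&ZY_{21}Z\\Z^{\mathsf T}Y_{12}Z^{\mathsf T}&0\end{pmatrix}.$$
Then $\mathbb E\,\mathcal ZY\mathcal Z=\Phi^\times(Y)-\Phi(Y)$. For the network we take $Z=(X-\mathbb EX)/\sqrt{\gamma T}$. In that case $\mathbb EZ_{is}Z_{jt}=\kappa[S_{t-s}]_{ij}$, the map $\Phi$ is the one in (1), and $G=(B_0+\mathcal Z)^{-1}$.

Write $Z=\sum_jg_jZ_j$, with independent standard Gaussians $g_j$ and Frobenius-orthogonal real matrices $Z_j$. Let $\mathcal K$ consist of the matrices $\left(\begin{smallmatrix}0&Z_j\\0&0\end{smallmatrix}\right)$ and their transposes. This is an orthogonal family, and $\Phi(Y)=\sum_{V\in\mathcal K}VYV^{\mathsf T}$. Hence $\Phi$ is a positive map and $\operatorname{tr}Y'\Phi(Y)=\operatorname{tr}\Phi(Y')Y$.

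We say that $Z$ has *level $v$* if, for all $C\in\mathbb C^{n\times T}$,
$$\mathbb E|\operatorname{tr}C^*Z|^2\le v\|C\|_F^2,\qquad\|\mathbb E\,ZC^{\mathsf T}Z\|_F\le v\|C\|_F.$$
This property is preserved when $Z$ is multiplied on either side by a real contraction. Since $\operatorname{tr}Y\mathcal Z=\operatorname{tr}(Y_{21}-Y_{12}^{\mathsf T})Z$, it implies
$$\|V\|_F^2\le v\ \ (V\in\mathcal K),\qquad \|\Phi^\times(Y)\|_F\le v\|Y\|_F,\qquad\mathbb E|\operatorname{tr}Y\mathcal Z|^2\le2v\|Y\|_F^2.\tag{3}$$

We use the following theorem of Helton et al. (2007). *If $\Phi$ is a positive linear map, $s\ge0$ and $\operatorname{Re}B\succ0$, then $M^{-1}=B+s\Phi(M)$ has exactly one solution with $\operatorname{Re}M\succ0$.*

Denote this solution by $M(B,s)$, so that $\bar G=M(B_0,1)$. Let $O=\operatorname{diag}(-I_n,I_T)$. If $B$ is real and $OB^{\mathsf T}O=B$, uniqueness gives $M$ the same two properties. In that case $\operatorname{Re}M=\operatorname{diag}(M_{11},M_{22})$.

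**Lemma 1.** *Let $\operatorname{Re}B\succeq I$, $M=M(B,s)$, $P=\operatorname{Re}M$ and $D=I+s\Phi(P)$.*

*(a) We have $\|D^{1/2}MD^{1/2}\|\le1$ and $MM^*,\,M^*M\preceq P\preceq D^{-1}\preceq I$.*

*(b) The map $Y\mapsto M^{-1}YM^{-1}+s\Phi(Y)$ has an inverse $\mathcal L$. It satisfies $\operatorname{tr}Y'\mathcal L(Y)=\operatorname{tr}\mathcal L(Y')Y$ and*
$$\|\mathcal L(Y)\|\le\|Y\|,\qquad\|\mathcal L(Y)\|_F^2\le\min(\operatorname{tr}YPY^*,\operatorname{tr}Y^*PY),$$
$$\|\mathcal L(Y_1Y_2)\|_1\le\|P^{1/2}Y_1\|_F\,\|Y_2P^{1/2}\|_F.$$

*Proof.* We have $\operatorname{Re}M^{-1}\succeq D$, which gives the norm bound and $P\preceq D^{-1}$. Also $P=M(\operatorname{Re}M^{-1})M^*=M^*(\operatorname{Re}M^{-1})M$, so
$$P\succeq MM^*+sM\Phi(P)M^*,\qquad P\succeq M^*M+sM^*\Phi(P)M.\tag{4}$$
This proves (a).

For a word $w=(V_1,\dots,V_k)$ in $\mathcal K$, with $k\ge0$, put $\alpha_w=s^{k/2}MV_1M\cdots V_kM$ and $w'=(V_k^{\mathsf T},\dots,V_1^{\mathsf T})$. Iterating (4) gives
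$$\sum_w\alpha_w\alpha_w^*\preceq P,\qquad\sum_w\alpha_w^*\alpha_w\preceq P.$$
The map $w\mapsto w'$ is an involution. By Cauchy–Schwarz, the series
$$\mathcal L(Y)=\sum_w(-1)^{|w|}\alpha_wY\alpha_{w'}$$
converges absolutely. It satisfies $\mathcal L(Y)=M(Y-s\Phi(\mathcal L(Y)))M$, so it is the required inverse, and it has the stated symmetry.

The block row and the block column formed by the $\alpha_w$ are contractions. This gives the operator norm bound. It also bounds $\|\mathcal L(Y)\|_F^2$ by each of $\sum_w\|Y\alpha_w\|_F^2$ and $\sum_w\|\alpha_wY\|_F^2$. The last inequality follows from $\|\alpha_wY_1Y_2\alpha_{w'}\|_1\le\|\alpha_wY_1\|_F\|Y_2\alpha_{w'}\|_F$ and Cauchy–Schwarz. ∎

By (3) and Lemma 1(b), if $Z$ has level $v$, then both $N=\mathcal L(\mathcal Z)$ and $N=\mathcal L(\mathcal Z)^*$ satisfy
$$\mathbb E|\operatorname{tr}YN|^2\le2v\min(\operatorname{tr}YPY^*,\operatorname{tr}Y^*PY).\tag{5}$$

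**Lemma 2 (Interpolation).** *Let $\operatorname{Re}B\succeq I$ and let $\mathcal Z^\circ$ be an independent copy of $\mathcal Z$. Evaluate $M$ and $\mathcal L$ at $(B+\sqrt{1-s}\,\mathcal Z^\circ,s)$, and set*
$$\Delta=-s\Phi(\mathcal L(\mathcal Z)),\qquad\mathcal E=\Phi^\times(M)+\mathbb E_{\mathcal Z}[\Delta M\mathcal Z+\mathcal ZM\Delta+\Delta M\Delta].$$
*Then*
$$\mathbb E(B+\mathcal Z)^{-1}-M(B,1)=\int_0^1\mathbb E_{\mathcal Z^\circ}\mathcal L(\mathcal E)\,ds.$$

*Proof.* By Lemma 1(b) and the implicit function theorem, $M(B,s)$ is analytic. Let dots denote derivatives in $B$ in the direction $\mathcal Z$. Differentiating the equation gives
$$\partial_sM=-\mathcal L(\Phi(M)),\qquad\dot M=-\mathcal L(\mathcal Z).$$
The first two derivatives of $M^{-1}$ are therefore $\mathcal Z+\Delta$ and $s\Phi(\ddot M)$. It follows that
$$\ddot M=2\mathcal L\big((\mathcal Z+\Delta)M(\mathcal Z+\Delta)\big).$$
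Adding a multiple of $\mathcal Z^\circ$ does not change $\operatorname{Re}B$, so these derivatives are bounded uniformly in $\mathcal Z^\circ$. Put $F(s)=\mathbb EM(B+\sqrt{1-s}\,\mathcal Z^\circ,s)$. Gaussian integration by parts gives
$$-F'(s)=\mathbb E\big[\tfrac12\ddot M-\partial_sM\big]=\mathbb E\mathcal L(\mathcal E),$$
because $\mathbb E_{\mathcal Z}\mathcal ZM\mathcal Z+\Phi(M)=\Phi^\times(M)$. Integrate over $[0,1]$. ∎

When estimating $\mathcal E$ below, we fix $s\in(0,1)$ and $\mathcal Z^\circ$, and $\mathbb E$ acts on $\mathcal Z$ only.

### B. Proofs of Theorems 1 and 3

Integrals over the circle are taken against $d\theta/2\pi$. Put
$$R_\theta=(e^{i\theta}I-W)^{-1},\qquad f(\theta)=R_\theta R_\theta^*=\sum_qS_qe^{iq\theta},\qquad z_\theta=(e^{-it\theta})_{t=0}^{T-1},\qquad\mathcal T(\psi)=\int\psi\,z_\theta z_\theta^* .$$
Then $\int f=S_0$, $\mathcal T(1)=I_T$ and $f(-\theta)=\overline{f(\theta)}$. For the network,
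$$\mathbb EZ_{is}Z_{jt}=\kappa\int f_{ij}\,\overline{(z_\theta)_s}\,(z_\theta)_t,\qquad \Phi(Y)=\kappa\operatorname{diag}\Big(\int(z_\theta^*Y_{22}z_\theta)f,\ \ \mathcal T(\operatorname{tr}fY_{11})\Big).\tag{6}$$

**Lemma 3.** *If $|\theta-\varphi|\le\delta$, then $f(\theta)\preceq4f(\varphi)$. Moreover, $\kappa\sum_q\|S_q\|\le\nu$.*

*Proof.* We have $R_\theta=R_\varphi(I+(e^{i\varphi}-e^{i\theta})R_\theta)$, and the last factor has norm at most $2$. This proves the first claim.

Let $\rho=1-\delta/2$, which exceeds the spectral radius. Then $(\rho e^{i\theta}I-W)^{-1}=R_\theta(I-\frac\delta2e^{i\theta}R_\theta)^{-1}$, and again the last factor has norm at most $2$. Parseval's identity gives $\sum_k\rho^{-2k-2}W^k(W^k)^{\mathsf T}\preceq4S_0$. Hence $\sum_{k\ge q}W^k(W^k)^{\mathsf T}\preceq4\rho^{2q}S_0$ for $q\ge0$. By Cauchy–Schwarz, $\|S_q\|\le2\rho^{|q|}\|S_0\|$. The sum over $q$ is at most $8\|S_0\|/\delta$. ∎

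In particular $\kappa\|f\|\le\nu$. We also have
$$\mathbb E[Z\operatorname{tr}C^{\mathsf T}Z]=\kappa\sum_qS_qCJ^{-q},\qquad\mathbb E\,ZC^{\mathsf T}Z=\kappa\sum_qS_qCJ^q.$$
So $Z$ has level $\nu$, and
$$\|\Phi^\times(Y)\|\le\nu\|Y\|,\qquad\|\mathbb E[\mathcal Z\operatorname{tr}Y\mathcal Z]\|\le2\nu\|Y\|.\tag{7}$$

We now prove that, for every complex $B$ with $\operatorname{Re}B\succeq I$,
$$\|\mathbb E(B+\mathcal Z)^{-1}-M(B,1)\|\le7\nu.\tag{8}$$

*Step 1: the terms linear in $\Delta$.* By (1), $\Phi(Y)=\sum_jU_j\operatorname{tr}U_j'Y$ with $\sum_j\|U_j\|\|U_j'\|\le2\nu$. Hence
$$\mathbb E\,\Delta M\mathcal Z=-s\sum_jU_jM\,\mathbb E\big[\mathcal Z\operatorname{tr}\mathcal L(U_j')\mathcal Z\big].$$
By (7) and Lemma 1, this has norm at most $4s\nu^2$. The same holds for $\mathbb E\,\mathcal ZM\Delta$.

For the quadratic term, write $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$, $D=\operatorname{diag}(D_1,D_2)$ and $N=\mathcal L(\mathcal Z)$. For a positive function $\chi$, Cauchy–Schwarz gives
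$$|x^*\mathcal T(\xi)y|^2\le x^*\mathcal T(\chi)x\cdot y^*\mathcal T(|\xi|^2/\chi)y.\tag{9}$$
Taking $\chi=1$ shows that $\mathcal T(\xi)^*\mathcal T(\xi)\preceq\mathcal T(|\xi|^2)$.

*Step 2: the time block.* Let $\xi=\kappa\operatorname{tr}fN_{11}$ and $\chi=\kappa\operatorname{tr}fP_{11}$. Then $\Delta_2=-s\mathcal T(\xi)$ and $D_2\succeq s\mathcal T(\chi)$. By (9), $\Delta_2^*D_2^{-1}\Delta_2\preceq s\mathcal T(|\xi|^2/\chi)$. By (5), $\mathbb E|\xi|^2\le2\nu\kappa^2\operatorname{tr}f^2P_{11}\le2\nu^2\chi$. Therefore
$$\mathbb E\,\Delta_2^*D_2^{-1}\Delta_2\preceq2s\nu^2I.$$

*Step 3: the neuron block.* Let $p(\theta)=z_\theta^*P_{22}z_\theta>0$. For $x,y\in\mathbb C^n$,
$$x^*D_1^{-1/2}\Delta_1y=-s\operatorname{tr}\mathcal T(\psi)N_{22},\qquad\psi=\kappa\,x^*D_1^{-1/2}fy.$$
By (5) and (9), the second moment of this quantity is at most $2\nu s^2\int|\psi|^2p$. Summing over $x$ in an orthonormal basis gives
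$$\mathbb E\,\Delta_1^*D_1^{-1}\Delta_1\preceq2\nu s^2\kappa^2\int p\,fD_1^{-1}f.$$
Cut the circle into $k=\lceil2\pi/\delta\rceil\le8/\delta$ equal arcs. For $\theta$ in an arc $\Omega$, Lemma 3 gives
$$D_1\succeq s\kappa\int_\Omega pf\succeq\frac{s\kappa}4\Big(\int_\Omega p\Big)f(\theta),\qquad f(\theta)\preceq4k\int_\Omega f.$$
It follows that
$$f(\theta)D_1^{-1}f(\theta)\preceq\frac{16k}{s\kappa\int_\Omega p}\int_\Omega f.$$
Multiply by $p$, integrate over $\Omega$ and sum over the arcs. The result is
$$\mathbb E\,\Delta_1^*D_1^{-1}\Delta_1\preceq32s\nu\kappa k\,S_0\preceq32s\nu^2I.$$

*Step 4: conclusion.* The only property of $N$ used in Steps 2 and 3 is (5). They therefore also apply to $\Delta^*=-s\Phi(N^*)$. By Lemma 1(a),
$$|x^*\Delta M\Delta y|\le\|D^{-1/2}\Delta^*x\|\,\|D^{-1/2}\Delta y\|,$$
so $\|\mathbb E\,\Delta M\Delta\|\le32s\nu^2$. Altogether $\|\mathcal E\|\le\nu+40s\nu^2$. By Lemma 2, the left side of (8) is at most $\nu+20\nu^2$. This proves (8) for $\nu\le0.3$. For larger $\nu$, the trivial bound $2$ suffices.

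*Proof of Theorem 1.* Take $B=B_0$ in (8). Since $\|G\|\le1$ and $Z$ has level $\nu$, the resolvent identity shows that $a^{\mathsf T}Gb$ is $\sqrt\nu$-Lipschitz in $(g_j)$. Gaussian concentration gives the tail bound. ∎

*Proof of Theorem 3.* Assume $\|Y\|=1$ and consider
$$F(z)=\mathbb E(B_0+zY+\mathcal Z)^{-1}-M(B_0+zY,1).$$
Dividing $B$ and $\mathcal Z$ by $c>0$ multiplies both terms by $c$ and replaces $\nu$ by $\nu/c^2$. Thus $F$ is holomorphic for $|z|<1$, and (8) with $c=3/4$ gives $\|F(z)\|\le7(4/3)^3\nu$ for $|z|\le1/4$. Since $F'(0)=\mathcal L(Y)-\mathbb E\,GYG$, Cauchy's estimate gives $\|\mathbb E\,GYG-\mathcal L(Y)\|\le67\nu$. Finally, $a^{\mathsf T}GYGb$ is $2\sqrt\nu$-Lipschitz in $(g_j)$, and Gaussian concentration applies. ∎

### C. Two trace-norm estimates

**Lemma 4.** *If $Z$ has level $v$ and $\operatorname{Re}B\succeq I$, then $\|\mathbb E(B+\mathcal Z)^{-1}-M(B,1)\|_1\le6vd$.*

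*Proof.* We have $x^*\Delta y=-s\operatorname{tr}Y_x\mathcal L(\mathcal Z)$ with $Y_x=\Phi(yx^*)$. Let $x$ run over an orthonormal basis. The orthogonality of $\mathcal K$ gives
$$\sum_xY_xY_x^*=\sum_{V\in\mathcal K}\|V\|_F^2\,Vyy^*V^{\mathsf T}\preceq v\Phi(yy^*).$$
By (5), $\mathbb E\,\Delta^*\Delta\preceq2v^2s^2\Phi(P)$, and likewise for $\Delta\Delta^*$. Since $s\operatorname{tr}P\Phi(P)\le\operatorname{tr}PD\le d$,
$$\mathbb E\|P^{1/2}\Delta\|_F^2,\quad\mathbb E\|\Delta P^{1/2}\|_F^2\ \le\ 2v^2sd.$$
Next, $MM^*$ and $M^*M$ are at most $P\preceq2\operatorname{diag}(P_{11},P_{22})$. Therefore
$$\mathbb E\|M\mathcal ZP^{1/2}\|_F^2,\quad\mathbb E\|P^{1/2}\mathcal ZM\|_F^2\ \le\ 2\operatorname{tr}P\Phi(P)\le2d/s.$$

Apply the trace-norm bound of Lemma 1(b) to each term of $\mathcal E$. The term $\Phi^\times(M)$ contributes at most $\|P^{1/2}\|_F\,v\|M\|_F\le vd$. Each term linear in $\Delta$ contributes at most $2vd$, and the quadratic term at most $2v^2sd$. Lemma 2 then gives the bound $(5v+v^2)d$, which suffices for $v\le1$. For $v>1$, use the trivial bound $2d$. ∎

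The next lemma bounds the effect of an added ridge using only the resolvent *after* the ridge is added.

**Lemma 5.** *Let $\operatorname{Re}B\succeq I$ and $\Lambda\succeq0$. Then*
$$\|B^{-1}-(B+\Lambda)^{-1}\|_1\le10\operatorname{tr}\Lambda\operatorname{Re}\big[(B+\Lambda)^{-1}\big],$$
$$\|M(B,1)-M(B+\Lambda,1)\|_1\le10\operatorname{tr}\Lambda\operatorname{Re}M(B+\Lambda,1).$$

*Proof.* Let $G'=(B+\Lambda)^{-1}$, $\tau=\operatorname{tr}\Lambda\operatorname{Re}G'$ and $K=\Lambda^{1/2}G'\Lambda^{1/2}$. As in (4),
$$G'^*(I+\Lambda)G'\preceq\operatorname{Re}G',\qquad G'(I+\Lambda)G'^*\preceq\operatorname{Re}G'.\tag{10}$$
So $G'\Lambda^{1/2}$, $\Lambda^{1/2}G'$ and $K$ have squared Frobenius norm at most $\tau$. Also $\det(I-K)=\det(G'B)\ne0$, and Woodbury's formula gives
$$B^{-1}-G'=G'\Lambda^{1/2}(I-K)^{-1}\Lambda^{1/2}G'.$$
Delete from $K$ its singular values larger than $1/2$, of which there are at most $4\tau$. This changes the right side by a matrix of rank at most $4\tau$, and the new right side has trace norm at most $2\tau$. Since $\|B^{-1}-G'\|\le2$, Weyl's singular value inequalities give $\|B^{-1}-G'\|_1\le8\tau+2\tau$.

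For the second claim, fix a finite level $v$ of $Z$. Let $Z^{ij}$, $1\le i,j\le k$, be independent copies of $Z$, and put
$$Z^{(k)}=k^{-1/2}\sum_{i,j}Z^{ij}\otimes e_ie_j^{\mathsf T}.$$
For $C=\sum C^{ij}\otimes e_ie_j^{\mathsf T}$,
$$\mathbb E\,Z^{(k)}C^{\mathsf T}Z^{(k)}=\frac1k\sum_{i,j}\mathbb E[Z(C^{ij})^{\mathsf T}Z]\otimes e_ie_j^{\mathsf T}.$$
Together with independence, this shows that $Z^{(k)}$ has level $v/k$. Its covariance map sends $Y\otimes I_k$ to $\Phi(Y)\otimes I_k$, so its Dyson solution at $B\otimes I_k$ is $M(B,1)\otimes I_k$.

By Lemma 4, the mean lifted resolvents at $B\otimes I_k$ and $(B+\Lambda)\otimes I_k$ are within $6vd$ of the corresponding solutions in trace norm. Apply the first claim to the lifted resolvents, take expectations, divide by $k$ and let $k\to\infty$. ∎

### D. Proof of Theorem 2

If $T\delta\le1$, take $\Psi=I$. Otherwise set $\zeta=(T\delta)^{-1/3}$ and $v=16\pi\zeta$.

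*Step 1: a self-consistent ridge.* For a real symmetric $\Theta$ with $0\preceq\Theta\preceq I_n$, define
$$h=1+\kappa\operatorname{tr}f\Theta,\qquad\Lambda_1=\zeta\kappa T\int\frac fh,\qquad\Lambda_2=\zeta\mathcal T(h),\qquad\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2).$$
The function $h$ is even, so $\Lambda$ is real and positive definite. Let $M'=M(B_0+\Lambda,1)$. The map $\Theta\mapsto M'_{11}$ sends our compact convex set continuously into itself. By Brouwer's theorem we may choose $\Theta=M'_{11}$.

For this choice, $\operatorname{tr}\Lambda_1M'_{11}=\zeta T\int(h-1)/h\le\zeta T$. By (6), $\mathcal T(h)$ is the block $D_2$ associated with $M'$, so Lemma 1(a) gives $\operatorname{tr}\Lambda_2M'_{22}\le\zeta T$. Thus
$$\operatorname{tr}\Lambda\operatorname{Re}M'\le2\zeta T.\tag{11}$$

*Step 2: the noise is small relative to this ridge.* For $|\theta-\varphi|\le\delta$, Lemma 3 gives $f(\theta)/h(\theta)\succeq f(\varphi)/(16h(\varphi))$. This arc has measure $\delta/\pi$. Using $T\delta=\zeta^{-3}$, we obtain
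$$\kappa f(\varphi)\preceq v\,\zeta h(\varphi)\,\Lambda_1\qquad\text{for all }\varphi.$$
By (6),
$$\mathbb E|\operatorname{tr}C^*Z|^2=\kappa\int(Cz_\theta)^*f\,(Cz_\theta),\qquad\operatorname{tr}C'^*\mathbb E[ZC^{\mathsf T}Z]=\kappa\int(C'\bar z_\theta)^*f\,(C\bar z_\theta).$$
Put $\|C\|_\Lambda=\|\Lambda_1^{1/2}C\Lambda_2^{1/2}\|_F$. The first expression is at most $v\|C\|_\Lambda^2$. By Cauchy–Schwarz and the evenness of $h$, the second has modulus at most $v\|C\|_\Lambda\|C'\|_\Lambda$. So $\Lambda_1^{-1/2}Z\Lambda_2^{-1/2}$ has level $v$.

*Step 3: the regularized resolvent.* Let $G'=(B_0+\Lambda+\mathcal Z)^{-1}$ and $H=I+\Lambda$. The congruence $Y\mapsto H^{-1/2}YH^{-1/2}$ turns $B_0+\Lambda$ into a matrix with real part $I$. By Step 2, it turns $Z$ into a matrix of level $v$. The resolvent and the Dyson solution become $H^{1/2}G'H^{1/2}$ and $H^{1/2}M'H^{1/2}$. Lemma 4 therefore gives
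$$\|H^{1/2}(\mathbb EG'-M')H^{1/2}\|_1\le6vd.$$
Since $I\preceq H$ and $\Lambda\preceq H$, this and (11) imply
$$\|\mathbb EG'-M'\|_1\le6vd,\qquad\mathbb E\operatorname{tr}\Lambda\operatorname{Re}G'\le2\zeta T+6vd.\tag{12}$$

*Step 4: removing the ridge.* Write $G-\bar G=R+(G'-\mathbb EG')$, where
$$R=(G-G')+(\mathbb EG'-M')+(M'-\bar G).$$
By Lemma 5, (11) and (12), $\mathbb E\|R\|_1\le40\zeta T+66vd$. With $|R|=(R^{\mathsf T}R)^{1/2}$, polar decomposition gives
$$|a^{\mathsf T}Rb|\le a^{\mathsf T}|R^{\mathsf T}|a+b^{\mathsf T}|R|b.$$

Let $\Gamma=\mathbb E\,G'^{\mathsf T}\Lambda G'$. The Gaussian Poincaré inequality, Step 2 and (3) give
$$\operatorname{Var}(a^{\mathsf T}G'b)\le2v\,\mathbb E\big[\|\Lambda^{1/2}G'^{\mathsf T}a\|^2\,\|\Lambda^{1/2}G'b\|^2\big]\le2v\,b^{\mathsf T}\Gamma b.$$
The last step uses $\|\Lambda^{1/2}G'^{\mathsf T}a\|\le1$, which follows from (10). Hence $\mathbb E|a^{\mathsf T}(G'-\mathbb EG')b|\le v+b^{\mathsf T}\Gamma b$. By (10) and (12), $\operatorname{tr}\Gamma\le2\zeta T+6vd$.

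The matrix $\Psi=\mathbb E(|R|+|R^{\mathsf T}|)+\Gamma+vI$ therefore satisfies the required inequality, and $\operatorname{tr}\Psi\le C_0\zeta d$. ∎

### E. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The covariance is
$$\mathbb EX_{is}X_{jt}=\rho^{|s-t|}\,1_{\{i-s\equiv j-t \bmod T\}}.$$
Thus $\frac1T\mathbb EXX^{\mathsf T}=\frac1T\mathbb EX^{\mathsf T}X=I$ and $\Phi(I)=I/\gamma$. It follows that $\bar G=qI$, where $q>0$ solves $1/q=1+q/\gamma$. This number is the integral of $\gamma/(\gamma+x)$ against the Marchenko–Pastur law of ratio one, whose first three moments are $1,2,5$.

Let $\mu_k=\frac1n\mathbb E\operatorname{tr}(XX^{\mathsf T}/T)^k$, so that $\mu_1=1$. In Wick's formula every pairing contributes a nonnegative amount, and each noncrossing pairing contributes $1$.

- For $k=2$, the crossing pairing forces $2(t_1-t_2)\equiv0$ and determines $i_2$ from $i_1,t_1,t_2$. Hence $\mu_2\le2+2/T$.
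- For $k=3$, pair opposite factors in $X_{i_1t_1}X_{i_2t_1}X_{i_2t_2}X_{i_3t_2}X_{i_3t_3}X_{i_1t_3}$. The three constraints reduce to $i_3\equiv i_1-t_1+t_2$ and $i_2\equiv i_1+t_2-t_3$. They have $T^4$ solutions, each of weight at least $\rho^{2T}$. Hence $\mu_3\ge5+\rho^{2T}$.
- For $k=4$, the indices compatible with a pairing are determined by $i_1$ and the four residues $i-t$ of its pairs. Each of the $105$ pairings thus contributes at most $1$, and $\mu_4\le105$.

For $x\ge0$, the cubic Taylor polynomial of $\gamma/(\gamma+x)$ leaves a remainder in $[0,x^4/\gamma^4]$. Therefore
$$q-\frac\gamma n\mathbb E\operatorname{tr}Q_\gamma\ge\frac{\rho^{2T}}{\gamma^3}-\frac{105}{\gamma^4}-\frac2{T\gamma^2}.$$
The right side tends to $e^{-2K}/(2\gamma^3)$. ∎

*Proof of Proposition 4.* Here $\delta=1-\rho$ and $\|S_0\|=(1-\rho^2)^{-1}$. Orient the shift so that $We_j=\rho e_{j+1}$ for $2\le j<T$, and take $m=e_1+\lambda e_2$.

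Let $u_t=1_{\{t=0\}}-1/T$ for $|t|<T$, and let $u_t=0$ at all other times except $t=-T$. The mean of $(T\sqrt\gamma)^{-1}\sum_tX_{1t}$ is a nonconstant affine function of $u_{-T}$. Choose $u_{-T}$ so that this mean equals $1$. The variable itself is then $1+wg$, with $g$ standard Gaussian and
$$w^2=\kappa\|S_0\|\,\frac1T\sum_{s,t}\rho^{|s-t|}=\kappa\|S_0\|\Big(\frac{1+\rho}\delta-\frac{2\rho(1-\rho^T)}{T\delta^2}\Big).$$
Since $T\delta\ge2$, we have $\nu/8\le w^2\le\nu/4$.

Split $X/\sqrt{\gamma T}$ into its first row $y_1^{\mathsf T}$ and the remaining block $Y_2$. A Schur complement gives
$$\gamma[Q_\gamma]_{1,1}=\big(1+y_1^{\mathsf T}(I+Y_2^{\mathsf T}Y_2)^{-1}y_1\big)^{-1}.$$
The rows of $\mathbb EY_2$ are $\lambda\rho^k(\gamma T)^{-1/2}(1_{\{t=k\}}-1/T)_t$ for $0\le k\le T-2$. They form a basis of the orthogonal complement of the constant vectors. As $\lambda\to\infty$, the matrix $(I+Y_2^{\mathsf T}Y_2)^{-1}$ therefore tends to the projection on the constants. So, almost surely,
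$$\gamma[Q_\gamma]_{1,1}\to\phi(1+wg),\qquad\phi(x)=(1+x^2)^{-1}.$$

We have $w\le1/2$ and $\phi'\le-1/4$ on $[1/2,3/2]$. The values of $\phi(1+wg)$ on the events $\{1/2\le g\le1\}$ and $\{-1\le g\le-1/2\}$ are thus separated by at least $w/4$. Each event has probability greater than $1/7$. For any $c$, we have $|\phi(1+wg)-c|\ge w/8$ on one of them.

Choose $\lambda$ so large that $|\gamma[Q_\gamma]_{1,1}-\phi(1+wg)|\le w/40$ outside an event of probability $1/56$. Then, for every $c$, with probability at least $1/8$,
$$|\gamma[Q_\gamma]_{1,1}-c|\ge w/10\ge\sqrt\nu/30.\qquad∎$$
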